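# Tight bounds for teaching a black-box learner

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dasgupta, Hsu, Poulis and Zhu (2019) showed that an interactive teacher can teach a learner with an unknown hypothesis class using $O(t\log m\log N)$ examples. Here $m$ is the number of instances, $N$ the number of hypotheses, and $t$ the size of the smallest teaching set. For a class of VC dimension $d$, this gives $O(td\log^2 m)$.

We show that the optimal number of examples is $\Theta(td\log(2t)\log(2m/t))$. The upper bound holds for all parameter values and every consistent learner. It is attained by an efficient teacher that knows none of $t$, $d$ and $N$. The lower bound holds for every teacher, once $d$ exceeds an absolute constant and $m\ge t(d\log_2 2t)^2$.

## 1. Introduction

A teacher who knows the learner's hypothesis class can often convey a concept with very few examples. Let $\mathcal X$ be a set of $m$ instances, let $\mathcal H$ be a class of $N\ge2$ binary classifiers on $\mathcal X$ with VC dimension $d$, and let $h^*\in\mathcal H$ be the target. Write $\Delta(h)=\{x:h(x)\ne h^*(x)\}$. A *teaching set* is a subset of $\mathcal X$ that meets $\Delta(h)$ for every $h\ne h^*$ (Goldman & Kearns, 1995; Shinohara & Miyano, 1991; Anthony et al., 1992). Let $t$ be the size of the smallest one.

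Dasgupta et al. (2019) considered a teacher who does not know $\mathcal H$. In each round, the teacher may supply labeled examples. The learner then returns some $h\in\mathcal H$ consistent with all examples so far, and the teacher probes $h$ to find $\Delta(h)$. Teaching ends when $h=h^*$. Their main theorem is that $O(t\log m\log N)$ examples suffice.

This can be wasteful. Take thresholds on a line whose ordering is hidden from the teacher, so that $t\le2$, $d=1$ and $N=m+1$. The bound is then $O(\log^2m)$. Yet a teacher who supplies one random misclassified point per round needs only $O(\log m)$ examples in expectation.

The factor $\log N$ comes from a union bound, which one would like to replace by a VC argument. The obstacle is that the learner sees the teacher's random choices, and its replies determine where the teacher samples next. Adaptive sampling of this kind is in general governed by the Littlestone dimension (Alon et al., 2021), which can be of order $d\log m$. This leaves two questions.

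- Must a teacher pay for the learner's adaptivity?
- What is the optimal number of examples in terms of $t$, $d$ and $m$?

### 1.1. Contributions

We start with a lower bound. When $d$ is at least an absolute constant and $m\ge t(d\lg 2t)^2$, every teacher needs $\Omega(td\log(2t)\log(m/t))$ examples (Theorem 3). Throughout, $\lg=\log_2$.

Our main result is a teacher that matches this bound (Theorem 4). It always finishes in $O(t\log(2m/t))$ rounds, and its expected number of examples is

$$O\Big(t\,\log\frac{2m}{t}\cdot\min\{d\log 2t,\ \log N\}\Big).$$

Up to constants, this is never worse than the bound of Dasgupta et al. It replaces $\log N$, which can be of order $d\log m$, by $d\log 2t$.

Our constants are large and have not been optimized. We make no claim of tightness outside the range of Theorem 3.

### 1.2. Infinite instance spaces

To reach error $\epsilon$ under a distribution on an infinite space, it is enough to teach the labels of a random sample of size $m=O((d/\epsilon)\log(1/\epsilon))$. With $t$ the teaching set size on this sample, the earlier bound is $O(td\log^2(d/\epsilon))$. Ours is $O(td\log(2t)\log(d/\epsilon))$.

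### 1.3. Related work: teaching and hitting sets

The teacher of Dasgupta et al. adapts the online set cover algorithm of Alon et al. (2009). We keep its two ingredients, weight doubling and random thresholds. Cicalese et al. (2020) refined their results, and studied targets outside $\mathcal H$ as well as learners that are not adversarial.

The reweighting method of Clarkson (1995) and Brönnimann & Goodrich (1995) also yields a teacher. It avoids the adaptivity problem by drawing a fresh $\epsilon$-net in every round, and so uses $O(t^2d\log(2t)\log(2m/t))$ examples.

For online hitting set in VC dimension $d$, Bhore et al. (2026) obtain competitive ratio $O(d\rho\log(d\rho\,\mathrm{OPT}))$, where $\rho=O(\log m)$ is the ratio for the fractional problem. In the standard form of that problem the requests are fixed in advance, whereas a learner reacts to the teacher. Applying Theorem 4 to a learner that returns the earliest request not yet hit gives the smaller ratio $O(d\log(2m/\mathrm{OPT})\log(2\,\mathrm{OPT}))$.

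Lower bounds for randomized online set cover were proved by Korman (2004) for polynomial-time algorithms, and unconditionally by Doron-Arad & Naor (2026) and Levin (2026). Levin's bound is tight up to doubly logarithmic factors, and places no restriction on VC dimension. Like Korman and Levin, we repeat a small hard game along a hidden path. We control the VC dimension with a sparse random family, in the spirit of the $\epsilon$-net lower bound of Komlós et al. (1992).

### 1.4. Related work: sampling and compression

Our analysis sums over small subsets of $\mathcal X$, as in sample compression (Littlestone & Warmuth, 1986). It also uses double sampling, as in the $\epsilon$-net theorem (Haussler & Welzl, 1987). We shrink the subsets using the one-inclusion graph bound of Haussler et al. (1994). Wu & Szpankowski (2026) use a related coordinate-deletion idea for sequential prediction with i.i.d. features. Our teacher chooses between a block of rounds and its two halves in a way that resembles context-tree weighting (Willems et al., 1995).

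## 2. A lower bound for interactive teaching

We first describe a game in which one hidden point takes $\Omega(r\log r)$ effort to find, although only $2^{O(r)}$ sets are used to hide it. Spreading the game over $t$ copies lowers its VC dimension to $O(r/\log 2t)$. We then repeat it.

For a function $f$ and a set $Y$, we write $f(Y)=\sum_{y\in Y}f(y)$.

### 2.1. A game on a grid

Let $r$ be a large integer, let $Q=[r]\times[r]$, and put $\beta=(r\lg r)/200$. Independently choose a uniform *center* in each row and a uniform *special row*.

A *random half* is a subset of $Q$ that contains all the centers, and contains each other point independently with probability $1/2$. Draw independent random halves $G_\ell$ for $\ell\ge1$, and $H_{\ell,a}$ for $\ell\ge0$ and $a\in[r]$.

A *state* $\omega$ consists of an integer $\ell\ge0$, integers $a_1,\dots,a_r\ge0$ with sum at most $r$, and a set of *dropped* rows. It defines a set $A_\omega\subseteq Q$. This set has no points in dropped rows, and in any other row $i$ it agrees with

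$$G_1\cap\dots\cap G_\ell\cap H_{\ell,1}\cap\dots\cap H_{\ell,a_i}.$$

Initially all the integers are zero and no row is dropped.

An attacker presents a pointwise nondecreasing sequence of functions $u:Q\to[0,1]$ with $u(Q)\le\beta$. A point $y$ is *blocked* if $u(y)>1/2$. A set $A$ is *safe* if it has no blocked point and $u(A)\le2r$.

After each presentation, a defender repeatedly applies the first applicable rule below until $A_\omega$ is safe.

1. If $A_\omega$ contains a blocked center, drop its row.
2. If $u(A_\omega)>2r$ or $\sum_i a_i=r$, increment $\ell$ and reset every $a_i$ to zero.
3. Take the first blocked point of $A_\omega$, and increment $a_i$ for its row $i$.

This terminates almost surely, since repeated use of rule 2 eventually leaves only centers. The attacker is then shown $\omega$ and $A_\omega$. The defender *loses* if the special row is ever dropped or $\ell$ ever exceeds $r$.

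**Lemma 1** *For large enough $r$, the defender loses with probability at most $1/2$ against any attacker.*

PROOF: Let play continue after a loss, so that it is independent of the special row. Expose the random halves only as they are used. Rule 2 then tosses fresh coins in every row, and rule 3 in one row. We say that these rows are *halved*.

Consider a blocked point that is not a center. For each value of $\ell$, it triggers rule 3 at most twice in expectation. Once blocked, it stays in $G_1\cap\dots\cap G_\ell$ for at most two values of $\ell$ in expectation. At most $2\beta$ points are ever blocked, so rule 3 is applied at most $8\beta$ times in expectation.

If $u(A_\omega)>2r$, the non-centers in $A_\omega$ have weight more than $r$. Rule 2 then permanently removes weight at least $r/2$ in expectation. So this case occurs at most $2\beta/r$ times in expectation. Every other use of rule 2 follows $r$ uses of rule 3. Rule 2 is therefore applied at most $10\beta/r$ times in expectation.

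In expectation, then, the special row is halved at most $18\beta/r$ times and has at most $2\beta/r$ blocked points. By Markov's inequality, with probability at least $0.81$ it is halved at most $\frac12\lg r$ times and has at most $\lg r$ blocked points. On this event $\ell\le r$.

It remains to bound, for a fixed row, the probability that its center is among its first $\lfloor\lg r\rfloor$ blocked points and is blocked after at most $\frac12\lg r$ halvings. Ties are broken in a fixed order.

Compare with the game in which this row has no center. Until $y$ is blocked, the game with center $y$ runs exactly like the centerless game in which every coin keeps $y$. A history with at most $\frac12\lg r$ halvings of the row is thus at most $\sqrt r$ times as likely in the former game. The probability in question is at most

$$\frac1r\sum_y\sqrt r\,\Pr_{\text{centerless}}\big(y\text{ is among the row's first }\lfloor\lg r\rfloor\text{ blocked points}\big)\le\frac{\lg r}{\sqrt r}.$$

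This is below $1/4$ for large $r$. □

### 2.2. Spreading the game over $t$ copies

Fix $t\ge1$ and a sufficiently large $d$. Set $r=\lfloor d\lg(2t)/50\rfloor$ and $p=\lfloor d/2\rfloor$. Let $\Sigma$ be the set of states with $\ell\le r$. Then $|\Sigma|\le(r+1)\binom{2r}{r}2^r\le16^r$.

**Lemma 2** *There are sets $\mathcal E_\omega$ of functions $Q\to[t]$, one for each $\omega\in\Sigma$, with the following properties.*

*(a) Suppose $S\subseteq Q\times[t]$ has at most $2rt$ points, of which at most $t/2$ share any one first coordinate. Then every $\mathcal E_\omega$ contains a function whose graph misses $S$.*

*(b) For any $p$ distinct points of $Q\times[t]$, fewer than $2^p-1$ pairs $(\omega,e)$ with $e\in\mathcal E_\omega$ have all these points on the graph of $e$.*

PROOF: For $t=1$, let each $\mathcal E_\omega$ contain the only function. In (a) the set $S$ is empty, and (b) holds because $16^r<2^p-1$.

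For $t\ge2$, let each $\mathcal E_\omega$ consist of $2r^2t\cdot16^r$ independent uniform functions. Since $1-z\ge4^{-z}$ on $[0,1/2]$, a uniform function misses a given $S$ with probability at least $16^{-r}$. So (a) fails with probability at most $16^r2^{r^2t}\exp(-2r^2t)<1/2$.

At most $2^{9r}t\le t^{p-1}$ functions are drawn in all. The expected number passing through $p$ given points is therefore at most $1/t$. By independence, the probability that $s$ or more do so is at most $t^{-s}$. There are at most $(r^2t)^p\le(p^2t^3)^p\le t^{p(3+2\lg p)}$ choices of points. Taking $s=2^p-1$, we see that (b) fails with probability less than $1/2$. □

### 2.3. The hard class

Let $m\ge t(d\lg2t)^2$, and put $n=\lfloor\lg(m/t)/(2\lg r)\rfloor\ge1$. The instance space is $Q^n\times[t]$, padded to size $m$ with points that no hypothesis misclassifies. The target is identically zero.

Draw $n$ independent copies of the game. Let $A^i_\omega$ denote the sets of copy $i$, and let $y_i^*$ be the center of its special row. The *depth* of a point $(x,z)\in Q^n\times[t]$ is the least $i$ with $x_i\ne y_i^*$, or $n+1$ if there is none.

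Besides $h^*$, the class $\mathcal H$ contains the indicators of the sets

$$R(i,\omega,e)=\{(x,z)\text{ of depth at least }i:\ x_i\in A^i_\omega,\ z=e(x_i)\}.$$

Here $i\in[n]$ is the *level* of the set, $\omega\in\Sigma$ is a state that does not drop the special row of copy $i$, and $e\in\mathcal E_\omega$.

**Theorem 3** *There are absolute constants $c,d_0>0$ such that the following holds for all $d\ge d_0$, $t\ge1$ and $m\ge t(d\lg2t)^2$. Every class constructed above has VC dimension at most $d$ and a teaching set of size $t$. Consider any randomized teacher that leads every consistent learner to $h^*$ with probability one. For one of these classes and some consistent learner, it supplies at least*

$$c\,td\lg(2t)\lg(m/t)$$

*examples in expectation. This holds even if it knows $m,t,d$ and has unlimited rounds and computation.*

PROOF: *Teaching set.* The $t$ points of depth $n+1$ meet every $R(i,\omega,e)$, because $y_i^*\in A^i_\omega$.

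*VC dimension.* Take a shattered set, and a point in it of least depth $i$. Any set $R(\cdot)$ containing this point has level at most $i$. Among points of depth greater than $i$, such a set selects exactly those with one particular value of $z$. For two deeper points, it cannot be that one such set contains both and another separates them. Hence at most one point has depth greater than $i$.

Suppose that $2p$ points have depth $i$, and fix $p$ of them. Of the subsets of the $2p$ points, $2^p$ contain the fixed ones. Sets of level less than $i$ select by $z$ alone, so they realize at most one of these subsets. The other $2^p-1$ must come from distinct pairs $(\omega,e)$ at level $i$; in particular $i\le n$.

The projections $(x_i,z)$ of the fixed points lie on the graph of each such $e$. They are distinct, because points of depth $i$ with equal projections are never separated. This contradicts Lemma 2(b). So the VC dimension is at most $2p\le d$.

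*The learner.* It starts at level 1. At level $i$, let $S_i$ be the set of projections $(x_i,z)$ of the examples of depth at least $i$. Put $u(y)=|\{z:(y,z)\in S_i\}|/t$.

If $u(Q)>\beta$, the learner moves to the next level. Otherwise it presents $u$ to the defender of copy $i$, and moves to the next level if the defender loses. If neither happens, $A_\omega^i$ is safe. By Lemma 2(a), the graph of some $e\in\mathcal E_\omega$ misses $S_i\cap(A^i_\omega\times[t])$. The learner returns $R(i,\omega,e)$ for the first such $e$, which is a consistent hypothesis. After level $n$ it returns $h^*$.

*The count.* Fix the teacher's coins and the copies before $i$. During level $i$, the teacher learns nothing about copy $i$ beyond the successive pairs $(\omega,A^i_\omega)$. It therefore acts as an attacker.

By Lemma 1, with probability at least $1/2$ the level ends because $u(Q)>\beta$. Since $u(y_i^*)\le1$, at least $t(\beta-1)$ examples then have depth exactly $i$. Summing over levels, the expected number of examples is at least

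$$nt(\beta-1)/2=\Omega(tr\lg(m/t)).$$

Some fixed outcome of the $n$ copies attains this expectation. □

## 3. Teaching with the optimal number of examples

Let $\mathcal R=\{\Delta(h):h\in\mathcal H\}$. This family has VC dimension $d$. In round $s$, the learner reveals a set $R_s\in\mathcal R$ that contains no example taught so far. It may choose $R_s$ in any way, using the whole history and its own coins. If a round brings no new example, the teacher can simply reuse the previous classifier.

### 3.1. A teaching procedure with many time scales

The teacher is shown in Figure 1. It groups rounds into *phases*, and splits each phase recursively into halves, which we call *blocks*. Each block draws its own thresholds and doubles the weights of misclassified points, up to a cap.

A block of *height* $j$ has $2^j$ rounds, and its cap is

$$M_j=2^{12}\cdot4^{a},\qquad\text{where }3^a\text{ is the largest power of 3 dividing }j+1.$$

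Large caps are thus available at regular intervals of height. They are also rare: since $4^{2/3}<3$,

$$\sigma_j:=\sum_{i=0}^jM_i^{2/3}=O(j+1).\tag{1}$$

Each block also receives a *price* $\phi(x)\ge1$ for each point. The price is high if $x$ was often misclassified shortly before the block began, and the block ignores points whose price is too high. This limits how far the learner can steer the block's sampling. Let $B=4^6$.

---

**Teacher.** For $K=1,2,4,\dots$:

- Set $\mu(x)=\min(1,K/m)$ for all $x$.
- Repeat $P_K=1+\lceil\lg\max(1,m/K)\rceil$ times: $\mu\leftarrow\mathrm{Block}(\lg K,\mu,1)$.

**Block$(j,\mu,\phi)$.** Let $n(x)$ count the rounds so far in this call, including its subcalls, in which $x$ was misclassified.

1. Let $E=\{x:\phi(x)\le M_j^6\}$. Draw independent thresholds $T_x$, for $x\in\mathcal X$, uniformly from $(0,1)$.
2. Just before every round of this call, including those of its subcalls, teach each untaught $x\in E$ with $T_x\le2\mu(x)2^{\min(n(x),M_j)}$.
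3. If $j=0$, play one round, halt the teacher if $h=h^*$, and set $\mu''=0$. Otherwise:
   - $\mu'\leftarrow\mathrm{Block}(j-1,\ \mu/4,\ \max(1,\phi/B))$.
   - $\mu''\leftarrow\mathrm{Block}(j-1,\ \mu',\ \max(1,\phi/B,n))$, with $n$ evaluated after the first half.
4. Let $w(x)=\mu(x)2^{\min(n(x),M_j)}$ if $x\in E$ and $n(x)\ge1$, and let $w(x)=0$ otherwise.
5. Return $\frac14\max(\mu,w,\mu'')$.

*Figure 1.* The teaching procedure. Maxima of functions are pointwise. Each top-level call is a phase.

---

**Theorem 4** *Against any consistent learner, the teacher of Figure 1 obtains $h^*$ within $O(t\lg(2m/t))$ rounds. For every $0<\delta<1$, with probability at least $1-\delta$ it supplies*

$$O\Big(t\lg\frac{2m}t\cdot\min\{d\lg2t,\ \lg N\}+\lg\frac1\delta\Big)$$

*examples. The same bound without the last term holds in expectation.*

Each round takes $m$ probes and $O(m\lg2t)$ arithmetic operations.

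### 3.2. Proof of Theorem 4: the number of rounds

The blocks of a phase form a binary tree. The first and second halves of block $v$ are $v0$ and $v1$. We write $\mu_v,\phi_v,E_v,T_{v,x},w_v$ for the variables of $v$, $n_v$ for its final counts, and $\mu_v^+$ for its output. For $f:\mathcal X\to[0,\infty)$, let $|f|=f(\mathcal X)$.

**Lemma 5** *For all $v$ and $x$, we have $w_v(x)<T_{v,x}$ and $\mu_v^+(x)\le2^{n_v(x)}\mu_v(x)$. Moreover, $\mu_v(x)\le1$ and $\mu^+_v(x)\le1$.*

PROOF: If $w_v(x)>0$, consider the last round of $v$ in which $x$ was misclassified. The point had not been taught before that round, so step 2 gives $T_{v,x}>w_v(x)$. In particular $w_v<1$. The remaining claims follow by induction from step 5. □

The next lemma shows that the caps, the prices and the factors of $1/4$ together cost a point only about half of its doublings.

**Lemma 6** *If $v$ is a phase, then $\mu_v^+(x)\ge2^{n_v(x)/2-2}\mu_v(x)$ for every $x$.*

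PROOF: Fix $x$ and omit it from the notation. Descend from $v$, stopping at each block whose count is at most its cap. Blocks of height zero always qualify. Call the stopping blocks *terminal*, and let $\mathcal I$ be the set of their proper ancestors. The $|\mathcal I|+1$ terminal blocks partition the phase.

Put $g_u=\lg(\mu_u^+/\mu_u)$. For $u\in\mathcal I$ we have $g_u\ge g_{u0}+g_{u1}-4$. For terminal $u$ we have $g_u\ge n_u-2$ if $x\in E_u$, and $g_u\ge-2$ otherwise. Hence

$$g_v\ge n_v-2-6|\mathcal I|-L,$$

where $L$ is the sum of $n_u$ over terminal blocks $u$ with $x\notin E_u$.

Take such a block $u$, of height $j$, so that $\phi_u>M_j^6$. By the recursion for prices, there are $a\in\mathcal I$ and $i\ge0$ such that $u$ lies $i$ levels below $a1$ and $n_{a0}B^{-i}>M_j^6$. Thus $n_u\le M_j<4^{-i}n_a^{1/6}$. Only $2^i$ blocks lie $i$ levels below $a1$, so $L\le2\sum_{a\in\mathcal I}n_a^{1/6}$. Therefore

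$$g_v\ge n_v-2-8\sum_{a\in\mathcal I}n_a^{1/6}.$$

To bound the sum, let each $a\in\mathcal I$ charge $n_a^{-5/6}$ to each of its $n_a$ mistakes on $x$. The blocks that charge a given mistake form a path, along which the counts are monotone and exceed $2^{12}$.

For $b\ge1$, the blocks on this path with $2^{12}4^{b-1}<n_a\le2^{12}4^b$ have consecutive heights $j$. None has $j+1$ divisible by $3^b$, since it would then be terminal. So there are fewer than $3^b$ of them. Each mistake is therefore charged at most

$$\sum_{b\ge1}3^b(2^{12}4^{b-1})^{-5/6}=\frac{3\cdot2^{-10}}{1-3\cdot4^{-5/6}}<\frac1{16}.$$

It follows that $g_v\ge n_v/2-2$. □

Let $K^*$ be the least power of two that is at least $8t$, and let $S^*$ be an optimal teaching set. In a phase $v$ of length $K^*$ that does not produce $h^*$, every round has a mistake in $S^*$. So $n_v(S^*)\ge8t$, and by Lemma 6 the sum $\sum_{x\in S^*}\lg\mu(x)$ grows by at least $2t$.

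After $P_{K^*}$ such phases this sum would be positive, contrary to Lemma 5. The number of rounds is thus at most

$$\Lambda:=\sum_{K=1,2,4,\dots,K^*}KP_K=O(t\lg(2m/t)).$$

For the rest of the proof, let the teacher run for all $\Lambda$ rounds, with $R_s=\emptyset$ once $h^*$ has appeared. This can only add examples.

### 3.3. Proof of Theorem 4: the number of examples

Put $I=\sum_v|\mu_v|$ and $W=\sum_v|w_v|$, with sums over all blocks of all phases. By Lemma 5, $W$ measures how much of the teacher's sampling the learner has evaded. We first show that it controls the set $S$ of examples taught.

**Lemma 7** *We have $I\le\frac{12}5\Lambda+\frac45W$ and $\mathbb E\,2^{|S|-8(I+W)}\le1$.*

PROOF: Let $I^+=\sum_v|\mu_v^+|$. Step 5 gives $I^+\le(I+W+I^+)/4$, so $I^+\le(I+W)/3$.

Every input is an initial weight function, a quarter of the parent's input, or another block's output. No output is used twice as an input, and the initial weights total at most $\sum_KK\le\Lambda$. Hence $I\le\Lambda+I/4+I^+$, which gives the first claim.

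For the second, block $v$ compares $T_{v,x}$ with a doubling sequence of values, all at most $2\max(\mu_v(x),w_v(x))$. Over all $v$ and $x$, these values sum to at most $4(I+W)$.

Reveal the thresholds only through these comparisons. Given all earlier outcomes and the learner's coins, a comparison with a new value $b$ is the first success for its threshold with probability at most $b$. Indeed, if $b\le1$ and the value $b/2$ has failed, the probability is $(b/2)/(1-b/2)\le b$. Since $1+b\le2^{2b}$, the quantity $2^{(\text{number of first successes})-2\sum b}$ is a supermartingale. □

It remains to show that $W$ is $O(d\lg2t)$ per round. A separate VC argument for each height would pay $d\lg2t$ about $\lg2t$ times. Instead, each block will describe its mistake sets by their traces on a small set of points. Its parent merges these sets and thins them out. Sauer's lemma is applied only once, at the root.

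A *box* of length $K$ is a product $\mathcal A=\mathcal A_1\times\dots\times\mathcal A_K$ of nonempty subfamilies of $\mathcal R$. For $Y\subseteq\mathcal X$, group the tuples $\mathbf R\in\mathcal A$ according to $(R_1\cap Y,\dots,R_K\cap Y)$. The groups are themselves boxes, which we call the *cells* of $\mathcal A$ on $Y$. Let $F_{\mathcal A}(Y)$ be their number. This function is monotone in $Y$, and

$$\sum_{\text{cells }\mathcal B\text{ of }\mathcal A\text{ on }Y}F_{\mathcal B}(Y_0)=F_{\mathcal A}(Y_0\cup Y).\tag2$$

Write $\mu^Y=\prod_{y\in Y}\mu(y)$. We will use the estimate

$$\sum_{|Y|\le n}\mu^Y\le32^n\prod_x\big(1+\mu(x)/32\big)\le32^n\,2^{|\mu|/16}.\tag3$$

**Lemma 8** *Let $\mathcal A$ be a box of length $K$, let $\phi$ be a positive function, and let $b>0$. For any $Y_0,Y\subseteq\mathcal X$, there is $Y'\subseteq Y$ with $\phi(Y')\le b$ and*

$$F_{\mathcal A}(Y_0\cup Y)\le\big(2+2\phi(Y)/b\big)^{2dK}F_{\mathcal A}(Y_0\cup Y').$$

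PROOF: We may assume $\phi(Y)>b$. In a family of $f$ sets with VC dimension at most $d$, at most $df$ pairs differ in exactly one point (Haussler et al., 1994).

Apply this to the $f$ traces of $\mathcal A_s$ on $Y_0\cup Y$. Deleting $y$ from $Y$ merges $e_y\le f/2$ pairs of traces, where $\sum_ye_y\le df$. This lowers $\lg f$ by $-\lg(1-e_y/f)\le2e_y/f$. Summing over $s$, the decreases in $\lg F_{\mathcal A}$ caused by the possible single deletions total at most $2dK$. So some $y\in Y$ can be deleted at a cost of at most $2dK\phi(y)/\phi(Y)$.

Repeat this until the total price is at most $b$. Consider the fraction of the current price removed at each step. The last fraction is at most 1, and the others sum to at most $\ln(\phi(Y)/b)$. The total cost is thus at most $2dK\lg(2\phi(Y)/b)$. □

Now consider a single block of height $j$ with fixed inputs $\mu,\phi$. Put $K=2^j$, $D=dK$ and $M=M_j$. For $\mathbf R\in\mathcal R^K$, let $w_{\mathbf R}$ be the function that step 4 computes when the mistake sets are $\mathbf R$. Call $\mathbf R$ *feasible* if $w_{\mathbf R}(x)<T_x$ for all $x$. By Lemma 5, the tuple actually played is feasible.

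The next lemma acts as a weighted union bound over feasible tuples. It is proved in Appendix A. All constants hidden by $O(\cdot)$ are absolute.

**Lemma 9** *For every box $\mathcal A$ of length $K$, there are coefficients $\theta(\mathcal B)\ge0$, indexed by boxes and random only through this block's thresholds, with the following properties.*

*(a) Every feasible $\mathbf R\in\mathcal A$ satisfies $2^{|w_{\mathbf R}|/4}\le\sum_{\mathcal B\ni\mathbf R}\theta(\mathcal B)$.*

*(b) For every $Y_0\subseteq\mathcal X$,*

$$\mathbb E\sum_{\mathcal B}\theta(\mathcal B)F_{\mathcal B}(Y_0)\le2^{O(DM^{2/3})+|\mu|/16}\sum_{Z,Z'}\mu^Z\mu^{Z'}F_{\mathcal A}(Y_0\cup Z\cup Z'),$$

*where $Z$ and $Z'$ range over subsets of $E$ of size at most $D$.*

We now combine the blocks. Let $\mathcal G_v$ be the sigma-field generated by the learner's coins and the thresholds of all calls begun before $v$, including its ancestors. It determines $\mu_v$ and $\phi_v$. The thresholds of $v$ and its descendants are independent of it.

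Let $K_v$ be the length of $v$, and let $\mathbf R_v$ be the tuple played in $v$. Define

$$\Xi_v=\sum_{u}\Big(\frac{|w_u|}4-\frac{|\mu_u|}8\Big),\qquad\Gamma_v(\mathcal A)=\sum_{Y:\ \phi_v(Y)\le dK_v}\mu_v^Y\,F_{\mathcal A}(Y),$$

where $u$ ranges over $v$ and its descendants.

**Lemma 10** *There is an absolute constant $C$ such that, for every block $v$ of height $j$ and every box $\mathcal A$ of length $K_v$,*

$$\mathbb E\big[\mathbf 1(\mathbf R_v\in\mathcal A)\,2^{\Xi_v}\mid\mathcal G_v\big]\le2^{CdK_v\sigma_j}\,\Gamma_v(\mathcal A).$$

PROOF: We use induction on $j$, with $\sigma_{-1}=0$. Write $D=dK_v$, $M=M_j$ and $\mu=\mu_v$. Let $\mathcal Y$ be the collection of sets $Y$ with $|Y|\le D$ and $\phi_v(Y)\le BD$. Let $\Xi'=\Xi_{v0}+\Xi_{v1}$, or $\Xi'=0$ if $j=0$. Let $\mathcal G'$ be generated by $\mathcal G_v$ and the thresholds of $v$.

*The two halves.* We claim that for every box $\mathcal B$,

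$$\mathbb E\big[\mathbf 1(\mathbf R_v\in\mathcal B)2^{\Xi'}\mid\mathcal G'\big]\le2^{CD\sigma_{j-1}+D}\sum_{Y_1,Y_2\in\mathcal Y}\mu^{Y_1}\mu^{Y_2}F_{\mathcal B}(Y_1\cup Y_2).\tag4$$

For $j=0$, the term $Y_1=Y_2=\emptyset$ suffices. Otherwise split $\mathcal B=\mathcal B_0\times\mathcal B_1$ into its two halves.

Any set $Y$ counted in $\Gamma_{v1}$ belongs to $\mathcal Y$ and has $n_{v0}(Y)\le D$, because $\phi_{v1}=\max(1,\phi_v/B,n_{v0})$. Lemma 5 then gives $\mu_{v1}^Y\le2^D\mu^Y$. The sets counted in $\Gamma_{v0}$ also belong to $\mathcal Y$, and $\mu_{v0}\le\mu$. Therefore

$$\Gamma_{v1}(\mathcal B_1)\le2^D\sum_{Y\in\mathcal Y}\mu^YF_{\mathcal B_1}(Y),\qquad\Gamma_{v0}(\mathcal B_0)\le\sum_{Y\in\mathcal Y}\mu^YF_{\mathcal B_0}(Y).$$

Both right-hand sides are $\mathcal G_v$-measurable. In particular, the first does not depend on what the learner did during $v0$. We can thus apply the induction hypothesis to $v1$ given $\mathcal G_{v1}$, and then to $v0$ given $\mathcal G_{v0}=\mathcal G'$. Since $F_{\mathcal B_0}(Y_1)F_{\mathcal B_1}(Y_2)\le F_{\mathcal B}(Y_1\cup Y_2)$, this proves (4).

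*The block itself.* Condition on $\mathcal G_v$. By Lemma 9(a),

$$\mathbf 1(\mathbf R_v\in\mathcal A)2^{\Xi_v}\le2^{-|\mu|/8}\sum_{\mathcal B}\theta(\mathcal B)\,\mathbf 1(\mathbf R_v\in\mathcal B)2^{\Xi'}.$$

The coefficients are $\mathcal G'$-measurable. Apply (4), and then Lemma 9(b) with $Y_0=Y_1\cup Y_2$. The expectation in the lemma is at most

$$2^{CD\sigma_{j-1}+O(DM^{2/3})-|\mu|/16}\sum_{Y_1,Y_2,Z,Z'}\mu^{Y_1}\mu^{Y_2}\mu^Z\mu^{Z'}F_{\mathcal A}(V),\tag5$$

where $V=Y_1\cup Y_2\cup Z\cup Z'$.

*Thinning.* Each such $V$ has $|V|\le4D$ and $\phi_v(V)\le2BD+2M^6D\le4M^6D$. It arises from at most $16^{4D}$ quadruples. Each of these has weight at most $\mu^V$, since $\mu\le1$.

By Lemma 8, $V$ has a subset $V'$ with $\phi_v(V')\le D$ and $F_{\mathcal A}(V)\le(2+8M^6)^{2D}F_{\mathcal A}(V')$. Write $\mu^V=\mu^{V'}\mu^{V\setminus V'}$, and sum over $V'$ and $V\setminus V'$ separately, using (3) for the latter. The sum in (5) is then at most

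$$2^{O(DM^{2/3})+|\mu|/16}\,\Gamma_v(\mathcal A).$$

The terms in $|\mu|$ cancel. The hidden constants do not depend on $C$, so a large enough $C$ completes the induction. □

We can now finish the proof of Theorem 4. Let $v$ be a phase of length $K$, and take $\mathcal A=\mathcal R^K$. Here $\phi_v\equiv1$, so $\Gamma_v$ involves only sets of at most $dK$ points. On such a set, $\mathcal R$ has at most $(eK)^d$ traces (Sauer, 1972). By (3),

$$\Gamma_v(\mathcal R^K)\le(32eK)^{dK}2^{|\mu_v|/16}.$$

Lemma 10 and (1) now give $\mathbb E[2^{\Xi_v-|\mu_v|/16}\mid\mathcal G_v]\le2^{O(dK\lg2K)}$. Taking the phases in turn and using $K<16t$, we get

$$\mathbb E\,2^{W/4-3I/16}\le2^{O(\Lambda d\lg2t)}.$$

By Lemma 7, $W/4-3I/16\ge W/10-\Lambda/2$. Hence $\mathbb E\,2^{W/10}\le2^{O(\Lambda d\lg2t)}$.

For the bound in terms of $N$, observe that a fixed sequence in $\mathcal R^\Lambda$ determines every $w_v$, and hence $W$. By Lemma 5, it can be played only if $T_{v,x}>w_v(x)$ for all $v$ and $x$. This event has probability at most $e^{-W}$. Summing over sequences gives $\mathbb E\,e^W\le N^\Lambda$.

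By Markov's inequality, with probability at least $1-\delta/2$,

$$W=O\big(\Lambda\min\{d\lg2t,\lg N\}+\lg(2/\delta)\big).$$

By Lemma 7, with probability at least $1-\delta/2$ we have $|S|=O(\Lambda+W+\lg(2/\delta))$. Together these give the stated tail bound, and integrating it gives the bound in expectation. □

## A. Proof of Lemma 9

Every $w_{\mathbf R}$ lies below $2^M\mu$. Double sampling under this envelope would cost a factor $2^{O(DM)}$, which is too large to sum over heights. We therefore first use a small sample to find a tighter envelope.

We need two standard facts. First, for $n\ge1$ independent draws from a distribution $q$, the expected largest gap between empirical and true measure over a family of VC dimension at most $d$ is $O(\sqrt{d/n})$ (Vershynin, 2018, Section 8.3). So there is an absolute constant $c_0\ge1$ such that, for all $n\ge0$,

$$\mathbb E\sup\{q(A):A\text{ is in the family and contains no draw}\}\le c_0\sqrt{d/(n+1)},\tag6$$

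where an empty supremum is zero.

Second, a sum $X$ of independent indicators satisfies $\mathbb EX^p\le(\mathbb EX+p)^p$ for integers $p\ge1$. This follows by iterating $\mathbb E(a+X)^p\le(a+\mathbb EX)\,\mathbb E(a+1+X)^{p-1}$, which holds for $a\ge0$.

### A.1. Finding an envelope

Put $k=4c_0M^{2/3}$ and $n_0=\lfloor DM^{-1/3}\rfloor$. For each box $\mathcal C$, fix a member $\mathbf R'$ that minimizes $|w_{\mathbf R'}|$, and call the minimum $W_{\mathcal C}$. Let $U_{\mathcal C}=2^k\max(\mu,w_{\mathbf R'})$ on $E$, and let $U_{\mathcal C}=0$ elsewhere. These objects do not depend on the thresholds, and

$$U_{\mathcal C}\le2^{k+M}\mu,\qquad|U_{\mathcal C}|\le2^k(|\mu|+W_{\mathcal C}).\tag7$$

Fix $\mathbf R\in\mathcal A$, write $w=w_{\mathbf R}$, and suppose that $|w|\ge D$. Let $\mathcal C(Z)$ be the cell of $\mathcal A$ on $Z$ that contains $\mathbf R$. We claim that

$$2^{|w|/4}\le2^{DM^{2/3}}\sum_{Z\subseteq E,\ |Z|\le n_0}\mu^Z\,2^{-W_{\mathcal C(Z)}/2}\,2^{|\min(w,U_{\mathcal C(Z)})|}.\tag8$$

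To prove this, let $Z$ be the set of values of $n_0$ independent draws from $q=w/|w|$. Let $\mathbf R'$ be the chosen member of $\mathcal C(Z)$.

Let $R_s^\circ$ consist of the points of $R_s$ that lie in fewer than $M$ of $R_1,\dots,R_{s-1}$. A point that lies in $n$ of the sets $R_s$ lies in exactly $\min(n,M)$ of the sets $R_s^\circ$. So the numbers $q_s=q(R_s^\circ)$ sum to at most $M$.

No draw lies in $R_s^\circ\setminus R_s'$, since $R_s$ and $R'_s$ agree on $Z$. For $q_s>0$, the number $X_s$ of draws in $R_s^\circ$ is binomial, and $\mathbb E[1/(X_s+1)]\le1/((n_0+1)q_s)$. Condition on $X_s$, and apply (6) to $q(\cdot\mid R_s^\circ)$ and the family $\{R_s^\circ\setminus R:R\in\mathcal R\}$, whose VC dimension is at most $d$. With Jensen's inequality, this gives

$$\mathbb E\,q(R_s^\circ\setminus R_s')\le c_0\sqrt{dq_s/(n_0+1)}.$$

By Cauchy–Schwarz, the sum over $s$ is at most $c_0\sqrt{DM/(n_0+1)}\le k/4$.

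If $x$ lies in at most $k$ of the sets $R_s^\circ\setminus R_s'$, then $w(x)\le U_{\mathcal C(Z)}(x)$. By Markov's inequality, the remaining points have expected $q$-measure at most $1/4$. Hence $\mathbb E|\min(w,U_{\mathcal C(Z)})|\ge\frac34|w|$, and Jensen's inequality gives

$$2^{3|w|/4}\le\mathbb E\,2^{|\min(w,U_{\mathcal C(Z)})|}.$$

Since $|w|\ge n_0$, any particular $Z$ has probability at most

$$\prod_{x\in Z}n_0q(x)\le w^Z\le2^{Mn_0}\mu^Z\le2^{DM^{2/3}}\mu^Z.$$

Together with $W_{\mathcal C(Z)}\le|w|$, this proves (8).

### A.2. Double sampling under the envelope

Fix a box $\mathcal C$ and write $U=U_{\mathcal C}$. Let $T'$ be an independent copy of the thresholds, and put

$$Y_{\mathcal C}=\{x:\min(T_x,T_x')\le U(x)\}\subseteq E.$$

For $\mathbf R\in\mathcal C$, let $\bar w=\min(w_{\mathbf R},U)$ and define

$$\psi_{\mathcal C}(\mathbf R)=\prod_x\mathbf 1\big(T_x>\bar w(x)\big)\Big(1+\mathbf 1\big(T'_x\le\bar w(x)\big)\Big).$$

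This product has three properties.

- If $\mathbf R$ is feasible, then $\bar w<1$, and so $\mathbb E_{T'}\psi_{\mathcal C}(\mathbf R)=\prod_x(1+\bar w(x))\ge2^{|\bar w|}$.
- The factors with $x\notin Y_{\mathcal C}$ equal 1, and $\bar w(x)$ depends only on which sets $R_s$ contain $x$. So $\psi_{\mathcal C}$ takes a single value $\psi_{\mathcal C}(\mathcal B)$ on each cell $\mathcal B$ of $\mathcal C$ on $Y_{\mathcal C}$. Set $\psi_{\mathcal C}(\mathcal B)=0$ for all other boxes.
- For any fixed $\mathbf R$, we have $\mathbb E[\psi_{\mathcal C}(\mathbf R)\mid Y_{\mathcal C}]\le1$. Indeed, the factor for $x$ has mean $\max(0,1-\bar w(x)^2)\le1$, and it equals 1 when $x\notin Y_{\mathcal C}$. Its mean given $x\in Y_{\mathcal C}$ is therefore at most 1. The factors remain independent given $Y_{\mathcal C}$.

Write $Y=Y_{\mathcal C}$. The last two properties and (2) give

$$\mathbb E\sum_{\mathcal B}\psi_{\mathcal C}(\mathcal B)F_{\mathcal B}(Y_0)\le\mathbb E\,F_{\mathcal C}(Y_0\cup Y).$$

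Apply Lemma 8 with unit prices and $b=D/M$. This yields

$$F_{\mathcal C}(Y_0\cup Y)\le\sum_{Z'\subseteq E,\ |Z'|\le b}\mathbf 1(Z'\subseteq Y)\Big(4+\frac{2|Y\setminus Z'|}b\Big)^{2D}F_{\mathcal C}(Y_0\cup Z').$$

Points enter $Y$ independently, each with probability at most $2U(x)$. So the two random factors in each term are independent. By (7), the first has mean at most $2^{(k+M+1)b}\mu^{Z'}=2^{O(D)}\mu^{Z'}$. By the moment bound, Minkowski's inequality and (7), the second has mean at most

$$\Big(4+\frac{4|U|+4D}{b}\Big)^{2D}\le(8M2^k)^{2D}\Big(1+\frac{|\mu|+W_{\mathcal C}}D\Big)^{2D}\le2^{O(DM^{2/3})+(|\mu|+W_{\mathcal C})/16}.$$

The last step uses $2\lg(1+z)\le O(1)+z/16$ for $z\ge0$. Altogether,

$$\mathbb E\sum_{\mathcal B}\psi_{\mathcal C}(\mathcal B)F_{\mathcal B}(Y_0)\le2^{O(DM^{2/3})+(|\mu|+W_{\mathcal C})/16}\sum_{Z'\subseteq E,\ |Z'|\le D}\mu^{Z'}F_{\mathcal C}(Y_0\cup Z').\tag9$$

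### A.3. The coefficients

Define

$$\theta(\mathcal B)=2^{D/4}\,\mathbf 1(\mathcal B=\mathcal A)+2^{DM^{2/3}}\sum_{Z\subseteq E,\ |Z|\le n_0}\mu^Z\sum_{\text{cells }\mathcal C\text{ of }\mathcal A\text{ on }Z}2^{-W_{\mathcal C}/2}\,\mathbb E_{T'}\psi_{\mathcal C}(\mathcal B).$$

For part (a), the first term covers the tuples with $|w_{\mathbf R}|<D$. The second covers all other feasible tuples, by (8) and the first two properties of $\psi_{\mathcal C}$.

For part (b), the first term contributes $2^{D/4}F_{\mathcal A}(Y_0)$, which is absorbed by the summand $Z=Z'=\emptyset$. To the second term, apply (9). The factor $2^{-W_{\mathcal C}/2}$ absorbs $2^{W_{\mathcal C}/16}$, and (2) gives

$$\sum_{\mathcal C}F_{\mathcal C}(Y_0\cup Z')=F_{\mathcal A}(Y_0\cup Z\cup Z').$$

Summing over $Z$ and $Z'$ proves (b). □
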